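# SHARP THRESHOLDS FOR THE IDENTIFICATION OF BOOLEAN NETWORKS FROM UNIFORMLY RANDOM EXPRESSION PATTERNS

Claude

*Autonomous unpublished manuscript*

Akutsu, Miyano and Kuhara (PSB99, 17-28, 1999) proved that $O(4^K(K+\alpha)\log n)$ state transition pairs with uniformly random INPUT patterns determine a Boolean network with $n$ nodes and maximum indegree $K$, except with probability $n^{-\alpha}$. The dependence on $K$ was later lowered to $K2^K$. This paper finds the exact leading term, for independent noise-free pairs, worst-case networks and fixed $\alpha$. For fixed $K$, the best possible algorithm needs $(c_K(\alpha)+o(1))\ln n$ pairs to recover the network. For $K\to\infty$ with $K\le n$, it needs $(1+o(1))2^K\max\{\gamma(\alpha)\ln n,\ (1+\alpha)\ln n+K\ln 2\}$ pairs. The constants are explicit, and $\gamma(0)\approx3.864$. The case $\alpha=0$ covers every constant error probability, so these are sharp thresholds. They are attained by choosing a smallest consistent set of input nodes for each node. We also determine the cost of the stronger conclusion of the original theorem, that only one network is consistent with the pairs. It is found up to an additive constant for fixed $K\ge2$ and error probability at most $1/2$, and up to a factor $1+o(1)$ for $K\to\infty$.

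## 1 Introduction

The number of expression patterns that can be measured is usually far below the number of genes. It is therefore basic to ask how many patterns are needed to infer a genetic network, and the Boolean network model allows a precise answer.

Following the experiments of Liang, Fuhrman and Somogyi [11], Akutsu, Miyano and Kuhara [2] proved that $O(4^K(2K+\alpha)\log n)$ uniformly random INPUT patterns leave at most one consistent network of maximum indegree $K$, with probability at least $1-n^{-\alpha}$. Their lower bound was $\Omega(2^K+K\log n)$. They pointed out the gap in the coefficient of $\log n$, and their experiments suggested a value near $K2^K$.

Better bounds came from learning theory. Damaschke [6] showed that $O(K2^K\log n+K^22^K)$ patterns can separate all Boolean functions with at most $K$ input nodes. Bshouty and Costa [5] improved this to $O(K2^K\log n)$. Their proof shows that $2^{K+1}(2K\ln(2n)+\ln(1/\delta))$ random patterns suffice with probability $1-\delta$. For $K<n/2$ they also proved a lower bound $\Omega(2^K\log n)$ for randomized non-adaptive algorithms. For a given network and fixed $K$, the usual union bound over competing functions gives $(K+1+\alpha)(\ln n)/L+O(1)$ patterns, where $L=-\ln(1-2^{-K})$.

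Exact constants have been studied in the theory of screening experiments, which seeks the significant inputs of a single response. Malyutov [12,13] obtained capacity formulas for a fixed number of inputs, and his review [13] also discusses unknown responses. D'yachkov [7] treated random designs and universal decoding for symmetric responses. Atia and Saligrama [4] and Aksoylar, Atia and Saligrama [1] derived mutual information conditions for group testing and other permutation-invariant models. For one response and fixed $K$, this work already points to the order $2^K\log n$. To our knowledge, it does not give the threshold for networks. There the worst case is taken over all Boolean functions, $n$ functions must be recovered from the same INPUT patterns, and $K$ may be as large as $n$.

The main contribution of this paper is that threshold (Theorems 1 and 2). Suppose that the pairs are noise-free, the INPUT patterns are independent and uniform, and the allowed error probability is $n^{-\alpha}$ for a fixed $\alpha>0$, or a constant (for which we put $\alpha=0$). Then the number of pairs necessary and sufficient for recovering a worst-case network is asymptotic to

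$$c_K(\alpha)\ln n\quad(K\text{ fixed}),\qquad 2^K\max\{\gamma(\alpha)\ln n,\ (1+\alpha)\ln n+K\ln2\}\quad(K\to\infty).$$

The constants are defined in Section 2.2. For $\alpha=0$, the second formula changes its form at $K\approx2.864\log_2n$. Below this point the obstacle is finding the input nodes of AND functions. Above it the obstacle is observing every row of every truth table.

We also sharpen the theorem of [2] in its own formulation. For fixed $K\ge2$ and error probability $\delta\le1/2$, uniqueness of the consistent network takes $(K\ln n+\ln(1/\delta))/L+O(1)$ pairs in the worst case. For $K\to\infty$, with error probability as in the preceding paragraph, it takes $(1+o(1))2^K\ln\bigl(2^K\binom nK\bigr)$ pairs (Theorem 3). If the same random patterns must serve all networks at once, the number is $((K+1)\ln n+\ln(1/\delta))/L+O(1)$ for fixed $K\ge3$ and $\delta\le1/2$ (Theorem 4).

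Several tools are borrowed. The algorithm is the minimum-feature rule of Almuallim and Dietterich [3]. Raising a union bound to a power $\rho\le1$ is Gallager's method [8], and splitting errors by the number of wrong inputs is standard in screening and group testing [1,4,13]. Gallager [9] also showed that his bound is tight for random codes, and Proposition 6 is a statement of that kind for many nodes sharing one set of patterns. The lower bound in Theorem 3 concerns the event that a random array is not a covering array, which was studied by Godbole, Skipper and Sunley [10]. The proofs below do not depend on the results of these papers.

## 2 Boolean Network and Its Identification

### 2.1 Boolean Network

Let $V=\{v_1,\dots,v_n\}$. An *expression pattern* is an element of $\{0,1\}^V$. A *Boolean network* $G$ assigns a function $f_i:\{0,1\}^V\to\{0,1\}$ to each node $v_i$. A node $v$ is an *input node* of a function $f$ if changing the value of $v$ changes $f$ on some pattern. The *indegree* of $v_i$ is the number of input nodes of $f_i$. Two networks are equal if they have the same functions. All networks below have maximum indegree at most $K$, where $1\le K\le n$.

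An *example* is a pair $(I,O)$ of an INPUT pattern and an OUTPUT pattern with $O(v_i)=f_i(I)$ for all $i$. We are given $m$ examples whose INPUT patterns are independent and uniform. A function or network is *consistent* if it reproduces the corresponding OUTPUT values in all examples.

### 2.2 Identification Problem

We distinguish three requirements.

**RECOVERY:** Some algorithm, possibly randomized and with unlimited running time, outputs $G$ with probability at least $1-\delta$, for every $G$.

**UNIQUENESS:** For every $G$, with probability at least $1-\delta$, no other network is consistent with the examples.

**SEPARATION:** With probability at least $1-\delta$, every two distinct networks differ on one of the INPUT patterns.

Let $m_{\rm rec}\le m_{\rm uni}\le m_{\rm sep}$ be the least values of $m$ that meet these requirements. Each requirement remains true when $m$ increases. The proof in [2] bounds all three numbers.

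Asymptotic statements refer to $n\to\infty$. For fixed $\alpha\ge0$, we say that $\delta=\delta(n)$ *has exponent* $\alpha$ if $\ln(1/\delta)=(\alpha+o(1))\ln n$ and $\delta$ is bounded away from 1. Every constant in $(0,1)$ has exponent 0.

Throughout, $p=2^{-K}$ and $L=-\ln(1-p)$. For $1\le d\le K$ we write $q=2^d$ and $\theta=pq$, and define

$$\varphi_d(\rho)=q^{-(1+\rho)}+(1-1/q)^{1+\rho},\qquad E_d(\rho)=-\ln\bigl(1-\theta+\theta\varphi_d(\rho)\bigr).$$

The function $E_d$ is increasing, $E_d(0)=0$, and $E_1(1)=L$. The constants of this paper are

$$c_{K,d}(\alpha)=\min_{0<\rho\le1}\frac{1+\alpha+\rho d}{E_d(\rho)},\qquad c_K(\alpha)=\max_{1\le d\le K}c_{K,d}(\alpha),\qquad \gamma(\alpha)=\min_{\sigma>0}\frac{1+\alpha+\sigma}{1-2^{-\sigma}}.$$

We write $\gamma=\gamma(\alpha)$, let $\sigma$ denote its minimizer, and put

$$\Lambda=\max\{\gamma\ln n,\ (1+\alpha)\ln n+K\ln2\},\qquad m_0=\begin{cases}c_K(\alpha)\ln n&\text{if $K$ is fixed,}\\ 2^K\Lambda&\text{if }K=K(n)\to\infty.\end{cases}$$

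We record some elementary estimates. Since $1-2^{-\sigma}\le\min\{1,\sigma\ln2\}$, we have $\gamma\ge1+1/\ln2$. Moreover $E_d=-\ln(1-p\psi_d)$, where

$$\psi_d(\rho)=1-q^{-\rho}+(q-1)\bigl(1-(1-1/q)^\rho\bigr).$$

From $0\le1-(1-1/q)^\rho\le\rho/(q-1)$ we get

$$1-2^{-\rho d}\le\psi_d(\rho)\le1-2^{-\rho d}+\rho.\tag{1}$$

Also $\psi_d(1)=2(1-1/q)\ge1$. Hence the choice $\rho=\min\{1,\sigma/d\}$ satisfies

$$\rho d\le\sigma,\qquad E_d(\rho)\ge p(1-2^{-\sigma})=p(1+\alpha+\sigma)/\gamma.\tag{2}$$

In particular, $c_K(\alpha)\le\gamma(\alpha)2^K$ for every $K$.

## 3 Identification Algorithm

### 3.1 Algorithm

A set $S\subseteq V$ *fits* a node $v_i$ if any two examples whose INPUT patterns agree on $S$ have the same OUTPUT value at $v_i$. Every superset of a fitting set also fits. The algorithm treats each node $v_i$ as follows.

(1) Examine the subsets of $V$ in order of increasing size, and stop at the first set $S$ that fits $v_i$.

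(2) Output the function of $S$ whose truth table is read from the examples. Unobserved rows receive the value 0.

The algorithm does not need to know $K$. The true input nodes fit, so it stops at size at most $K$. Each set is tested in $O(Km)$ time by radix sorting, and the total time is $O(Kn^{K+1}m)$.

### 3.2 Analysis

Fix a node with function $f$. Let $R$ be the set of input nodes of $f$, and let $k=|R|$. A constant function is recovered from one example, so we assume $k\ge1$.

A *cell* is an assignment of values to $R$. Each example lies in one cell. Let $A$ be the event that some cell contains no example. Then

$$\Pr(A)\le2^K(1-p)^m.\tag{3}$$

For $1\le d\le k$, let $B_d$ be the event that $(R\setminus D)\cup J$ fits for some $D\subseteq R$ and $J\subseteq V\setminus R$ with $|D|=|J|=d$.

For each $v\in R$, fix two cells that differ only at $v$ and on which $f$ has different values. We call them the *marked cells* of $v$.

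**Proposition 1.** If none of $A,B_1,\dots,B_k$ occurs, then $f$ is the only consistent function with at most $k$ input nodes, and the algorithm outputs $f$.

(Proof) A proper subset of $R$ omits some $v\in R$. It does not fit, because both marked cells of $v$ contain examples. A fitting set of size at most $k$ with $d\ge1$ nodes outside $R$ can be enlarged to size $k$ by nodes of $R$, which would give $B_d$. Thus $R$ is the only fitting set of size at most $k$. Its whole truth table is observed. □

For a nonempty $D\subseteq R$ of size $d$, let $v$ be the first node of $D$. The *block* of $D$ consists of the $q=2^d$ cells that agree outside $D$ with the marked cells of $v$. It contains both marked cells, so $f$ is not constant on it. Let $N_0$ and $N_1$ be the numbers of examples in the block on which $f$ is 0 and 1, respectively.

Condition on the INPUT values on $R$, and suppose $N_0,N_1\ge1$. The examples in the block agree on $R\setminus D$. If $(R\setminus D)\cup J$ fits, there is therefore a nonempty proper subset $T\subset\{0,1\}^d$ such that an example in the block has value 1 exactly when its restriction to $J$ lies in $T$. These restrictions are still independent and uniform. For fixed $D$ and $J$, the conditional probability of fitting is thus at most

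$$\sum_Tu_T^{N_1}(1-u_T)^{N_0},\qquad u_T=|T|/q.\tag{4}$$

The next proposition bounds the contribution of any Boolean function by the exponent belonging to AND.

**Proposition 2.** For $0<\rho\le1$, we have $\Pr(B_d\setminus A)\le K^d\,2^q\,n^{\rho d}e^{-mE_d(\rho)}$.

(Proof) We first show that, for $a,u\in[1/q,1-1/q]$,

$$au^\rho+(1-a)(1-u)^\rho\le\varphi_d(\rho).\tag{5}$$

By symmetry assume $u\le1/2$. The left side is then nonincreasing in $a$, so we may take $a=1/q$. Its derivative in $u$ is nonpositive, because

$$\frac a{1-a}\le\frac u{1-u}\le\Bigl(\frac u{1-u}\Bigr)^{1-\rho}.$$

The maximum is therefore at $u=1/q$, which proves (5).

Fix $D$. There are at most $n^d$ sets $J$, and $\min\{1,\sum x_T\}\le\sum x_T^\rho$ for nonnegative numbers $x_T$. By (4), the probability that $A$ fails and some $J$ gives a fitting set is at most

$$n^{\rho d}\sum_T\mathbb E\bigl[u_T^{\rho N_1}(1-u_T)^{\rho N_0}\bigr].$$

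An example falls in the block with probability $\theta'=2^{d-k}\ge\theta$. The fraction $a$ of cells of the block with value 1 lies in $[1/q,1-1/q]$. By independence and (5), each expectation equals

$$\bigl(1-\theta'+\theta'(au_T^\rho+(1-a)(1-u_T)^\rho)\bigr)^m\le e^{-mE_d(\rho)}.$$

There are at most $2^q$ sets $T$ and at most $K^d$ sets $D$. □

The factor $K^d2^q$ is too large when $d$ grows. In that range we use the fact that there are at most $2K$ marked cells, although there are exponentially many sets $D$.

**Proposition 3.** Fix $\alpha\ge0$ and $0<\varepsilon<1$. There is a constant $d_0$ such that, for large $n$, all $K\le n$ and all $m\ge(1+\varepsilon)2^K\Lambda$,

$$\Pr\Bigl(\bigcup_{d>d_0}B_d\Bigr)\le n^{-1-\alpha}e^{-\Omega(\Lambda)}.$$

All constants depend only on $\alpha$ and $\varepsilon$.

(Proof) The definition of $\Lambda$ gives $2^K\le e^\Lambda$, $n^{1+\alpha}\le e^\Lambda$, $n\le e^{\Lambda/\gamma}$ and $K=O(\Lambda)$. Put

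$$s=\frac{(1+\varepsilon/2)\Lambda}{\gamma\ln2}.$$

Since $\gamma\ln2>3/2$, we have $s\le\Lambda$. We exclude two events that depend only on the INPUT values on $R$.

The first is that some marked cell contains fewer than $s$ examples. If $X$ is the number of examples in a given cell, Markov's inequality for $2^{-\sigma X}$ gives

$$\Pr(X<s)\le2^{\sigma s}e^{-mp(1-2^{-\sigma})}\le e^{-(1+\varepsilon)(1+\alpha)\Lambda/\gamma}\le n^{-1-\alpha}e^{-\varepsilon\Lambda/\gamma}.$$

The union over at most $2K$ marked cells is within the required bound.

The second is that the block of some $D$ of size $d>d_0$ contains fewer than $(1+\varepsilon/2)q\Lambda$ examples. The expected number is at least $(1+\varepsilon)q\Lambda$. By the Chernoff bound, the probability for one $D$ is at most $e^{-\varepsilon^2q\Lambda/32}$. There are at most $e^\Lambda$ sets $D$, so the total is at most $e^{-2\Lambda}$ if $d_0$ is large.

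Suppose that neither event occurs, and take $2^{d_0}\ge4/\varepsilon$. For every $D$ of size $d>d_0$ we have

$$N_0,N_1\ge s,\qquad N_0+N_1-s\ge(1+\varepsilon/4)q\Lambda.$$

Group the terms of (4) by $t=\min\{|T|,q-|T|\}$. Since $t/q\le1-t/q$ and $q\le e^\Lambda$, their sum is at most

$$2\sum_{t=1}^{q/2}q^t\Bigl(\frac tq\Bigr)^s\Bigl(1-\frac tq\Bigr)^{N_0+N_1-s}\le2q^{-s}\sum_{t\ge1}t^se^{-\varepsilon t\Lambda/4}\le q^{-s}(8/\varepsilon)^\Lambda.$$

The last step uses $t^se^{-\varepsilon t\Lambda/8}\le(te^{-\varepsilon t/8})^\Lambda\le(8/\varepsilon)^\Lambda$, and $\sum_{t\ge1}e^{-\varepsilon t\Lambda/8}\le1/2$ for large $n$.

There are at most $(Kn)^d$ pairs $(D,J)$, and $Kn2^{-s}\le e^{-\varepsilon\Lambda/(4\gamma)}$ for large $n$. The conditional probability of $\bigcup_{d>d_0}B_d$ is therefore at most

$$(8/\varepsilon)^\Lambda\sum_{d>d_0}e^{-d\varepsilon\Lambda/(4\gamma)}\le e^{-2\Lambda}$$

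if $d_0$ is large. Finally, $e^{-2\Lambda}\le n^{-1-\alpha}e^{-\Lambda}$. □

These propositions give the upper half of the main result.

**Theorem 1.** Let $\delta$ have exponent $\alpha$, and fix $0<\varepsilon<1$. Let $K$ be fixed, or let $K\to\infty$ with $K\le n$. For large $n$, the algorithm recovers every network from $m\ge(1+\varepsilon)m_0$ examples with probability at least $1-\delta$.

(Proof) It suffices to bound the failure probability at each node by $n^{-1-\alpha-\Omega(1)}$. We use Proposition 1.

Let $K$ be fixed. Since $c_K(\alpha)\ge c_{K,1}(\alpha)\ge(1+\alpha)/L$, inequality (3) gives $\Pr(A)=O(n^{-1-\alpha-\varepsilon})$. Apply Proposition 2 with the minimizer $\rho$ of $c_{K,d}(\alpha)$. For each of the at most $K$ values of $d$,

$$\Pr(B_d\setminus A)=O\bigl(n^{\rho d-(1+\varepsilon)(1+\alpha+\rho d)}\bigr)=O(n^{-1-\alpha-\varepsilon}).$$

Let $K\to\infty$. Now (3) gives $\Pr(A)\le n^{-1-\alpha}e^{-\varepsilon\Lambda}$, and Proposition 3 covers $d>d_0$. For $d\le d_0$, Proposition 2 and (2) give

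$$\Pr(B_d\setminus A)\le K^d2^qn^\sigma e^{-(1+\varepsilon)(1+\alpha+\sigma)\Lambda/\gamma}\le K^d2^qn^{-1-\alpha}e^{-\varepsilon\Lambda/\gamma}.$$

Here $K^d2^q=e^{o(\Lambda)}$, because $d_0$ is constant and $K=O(\Lambda)$. Since $\Lambda\ge\ln n$, the theorem follows. □

If every node has indegree exactly $K$, Proposition 1 shows that the same number of examples also makes the consistent network unique.

### 3.3 Information Theoretic Lower Bound

Choose $G$ uniformly from a family of networks, and let $C$ be the number of members consistent with the examples. Given the examples, $G$ is uniform on these members. Every algorithm therefore succeeds with average probability at most $\mathbb E[1/C]$, and fails with average probability at least $\Pr(C\ge2)/2$.

Throughout this subsection, $\delta$ has exponent $\alpha$ and $0<\varepsilon<1$ is fixed. To prove $m_{\rm rec}>m$ for large $n$, it is enough to find a family with the following property.

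(∗) If $\alpha=0$, then $C\to\infty$ in probability. If $\alpha>0$, then $\Pr(C\ge2)\ge n^{-\beta-o(1)}$ for a constant $\beta<\alpha$.

The first family has known input nodes and unknown truth tables.

**Proposition 4.** If $K\to\infty$ and $m=\lfloor(1-\varepsilon)2^K((1+\alpha)\ln n+K\ln2)\rfloor$, then $m_{\rm rec}>m$ for large $n$.

(Proof) Fix $r=\lfloor n/K\rfloor$ disjoint sets of $K$ nodes. For $i\le r$, let $f_i$ be an arbitrary function of the $i$-th set. Let the other functions be 0. If $Y$ is the total number of unobserved rows in the $r$ truth tables, then $C=2^Y$. Since $r\ge n/(2K)$ and $L=(1+o(1))p$, for large $n$ we have

$$\mathbb EY=r2^K(1-p)^m\ge\frac{2^{\varepsilon K/2}}{2K}\,n^{1-(1-\varepsilon/2)(1+\alpha)}\ge n^{-\alpha+\varepsilon/2}.$$

Rows of different tables are unobserved independently. Two rows of one table are both unobserved with probability $(1-2p)^m\le(1-p)^{2m}$. Hence $\operatorname{Var}Y\le\mathbb EY$. For $\alpha=0$, Chebyshev's inequality gives (∗). For $\alpha>0$, it follows from $\Pr(Y\ge1)\ge(\mathbb EY)^2/\mathbb EY^2\ge\mathbb EY/(1+\mathbb EY)$. □

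The second family consists of AND functions with unknown input nodes. It requires a correlation inequality.

**Proposition 5.** Let $h:\{0,1\}^d\to[0,\infty)$ be a nonzero function that depends only on the AND of its arguments. Let $y,y'$ be uniform vectors that share $\ell$ specified coordinates and are otherwise independent. Then

$$\mathbb E[h(y)h(y')]\le(\mathbb Eh)^2\left(\frac{\mathbb Eh^2}{(\mathbb Eh)^2}\right)^{\ell/d}.$$

(Proof) Let $h$ equal $a$ at the all-ones vector and $a'$ elsewhere. The covariance of $\mathrm{AND}(y)$ and $\mathrm{AND}(y')$ is $(2^\ell-1)/q^2$. Hence

$$\frac{\mathbb E[h(y)h(y')]}{(\mathbb Eh)^2}=1-b+b2^\ell,\qquad b=\frac{(a-a')^2}{(a+(q-1)a')^2}\in[0,1].\tag{6}$$

The logarithm of $1-b+b2^\ell$ is convex in $\ell$ and vanishes at 0. It is therefore at most $\ell/d$ times its value at $d$. □

**Proposition 6.** Fix $d\ge1$, and let $d\le K=O(\log n)$. If $m=\lfloor(1-\varepsilon)c_{K,d}(\alpha)\ln n\rfloor$, then $m_{\rm rec}>m$ for large $n$.

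(Proof) Put $\beta=(1-\varepsilon)(1+\alpha)-1<\alpha$. If $\alpha>0$, we may decrease $\varepsilon$ so that $\beta>0$.

Write $c=c_{K,d}(\alpha)$ and $E=E_d$, and let $\rho$ be a minimizer in the definition of $c$. Differentiating the quotient shows that $cE'(\rho)\ge d$, with equality if $\rho<1$. Put $M=e^{mE(\rho)}$ and $w=mE'(\rho)$. Both $E(\rho)$ and $E'(\rho)$ are at most the constant $\ln q$, so

$$M=n^{(1-\varepsilon)(1+\alpha+\rho d)+o(1)},\qquad e^w\ge n^{(1-\varepsilon)d+o(1)},\qquad e^{(1-\rho)w}=n^{(1-\rho)(1-\varepsilon)d+o(1)}.\tag{7}$$

Since $c\le(1+\alpha+d)/E(1)\le(1+\alpha+d)/p$, we also have $m\theta=O(\ln n)$.

*Step 1: the family.* Let $r=\lfloor n/(2K)\rfloor$ and $\nu=\lfloor n/(2d)\rfloor$. Both are $n^{1-o(1)}$. Take all networks in which $f_1,\dots,f_r$ are ANDs of pairwise disjoint sets of $K$ nodes and the other functions are 0. Permutations of the INPUT coordinates act transitively on this family. The distribution of $C$ can thus be computed for one fixed member.

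Split the input nodes of $f_i$ into $U_i$ and $D_i$, with $|D_i|=d$. Among the nodes that are inputs of no function, choose $d$ disjoint pools of size $\nu$. Below, $J$ ranges over the $\nu^d$ *transversals*, that is, the sets with one node from each pool. Call $(i,J)$ a *swap* if replacing $D_i$ by $J$ in $f_i$ changes no OUTPUT value in the examples. If there are $Y$ swaps, then $C\ge1+Y$.

*Step 2: a weighted count.* For $y\in\{0,1\}^d$, let $\pi(y)=1/q$ if $y$ is all ones, and $\pi(y)=1-1/q$ otherwise. This is the probability that a fresh uniform vector has the same AND as $y$.

A pattern $I$ is *active for* $i$ if it is 1 on all of $U_i$, which has probability $\theta$. Let $\pi_i(I)=\pi(I|_{D_i})$ for active $I$, and $\pi_i(I)=1$ otherwise. For the INPUT patterns $I_1,\dots,I_m$, put

$$W_i=-\sum_{j=1}^m\ln\pi_i(I_j).$$

Given the values on $U_i\cup D_i$, the pair $(i,J)$ is a swap with probability $e^{-W_i}$.

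We have $\mathbb E[\pi_i(I)^\rho]=e^{-E(\rho)}$, so $Me^{-\rho W_i}$ is a probability density. Under the measure with this density the examples are still independent, and each is active with probability at most $\theta$. Under this measure $W_i$ has mean $mE'(\rho)=w$ and variance at most $m\theta(\ln q)^2=O(\ln n)$. Let $\eta=(\ln n)^{2/3}$, and let $\mathbf 1_i$ be the indicator of $|W_i-w|\le\eta$. Chebyshev's inequality gives

$$(1-o(1))/M\le\mathbb E[\mathbf 1_ie^{-\rho W_i}]\le1/M.$$

Define

$$Z=\sum_{i,J}\mathbf 1_i\,e^{(1-\rho)W_i}\,\mathbf 1\{(i,J)\text{ is a swap}\},\qquad\mu=r\nu^d/M.$$

Then $\mathbb EZ=(1-o(1))\mu$. Each summand is at most $e^{(1-\rho)(w+\eta)}$. By (7),

$$Y\ge\kappa Z/\mu,\qquad\text{where }\kappa=\mu e^{-(1-\rho)(w+\eta)}=n^{\varepsilon d-\beta+o(1)}.\tag{8}$$

In the next two steps we bound $\mathbb EZ^2$. For a given $J$, at most $\binom d\ell\nu^{d-\ell}$ transversals $J'$ satisfy $|J\cap J'|=\ell$.

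*Step 3: two swaps at the same node.* Condition on the values on $U_i\cup D_i$. For each active example, apply Proposition 5 to the indicator that the AND over $J$ has the required value. This shows that $(i,J)$ and $(i,J')$ are both swaps with probability at most $e^{-(2-\ell/d)W_i}$. The sum over $J'$ is at most $e^{-W_i}(1+\nu e^{-W_i/d})^d$. These pairs, including $J=J'$, contribute to $\mathbb EZ^2$ at most

$$r\nu^d\,\mathbb E\Bigl[\mathbf 1_1e^{-\rho W_1}e^{(1-\rho)W_1}\bigl(1+\nu e^{-W_1/d}\bigr)^d\Bigr]\le\frac{\mu^2}\kappa\bigl(1+\nu e^{-(w-\eta)/d}\bigr)^d.$$

By (7), the last factor is at most $n^{\varepsilon d+o(1)}$. By (8), the contribution is at most $\mu^2n^{\beta+o(1)}$.

*Step 4: swaps at different nodes.* For $i\ne i'$ we drop $\mathbf 1_i$ and $\mathbf 1_{i'}$, which can only increase the sum. The summand for $(i,J)$ then becomes a product over the examples. The factor for a pattern $I$ is $\pi_i(I)^{\rho-1}$ if the replacement leaves the OUTPUT value unchanged, and 0 otherwise. Given $I|_J=y$, its mean is

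$$h(y)=1-\theta+\theta\pi(y)^\rho,\qquad\text{and}\qquad\mathbb Eh=e^{-E(\rho)}.$$

Let $\tau=(1+2\rho)/(1+\rho)\in[1,2]$. Since $\tau\ge1$, we have $\varphi_d(2\rho)\le\varphi_d(\rho)^\tau$. Minkowski's inequality and the concavity of $x^{\tau/2}$ give

$$(\mathbb Eh^2)^{1/2}\le1-\theta+\theta\varphi_d(2\rho)^{1/2}\le1-\theta+\theta\varphi_d(\rho)^{\tau/2}\le(\mathbb Eh)^{\tau/2}.$$

Thus $\mathbb Eh^2/(\mathbb Eh)^2\le e^{E(\rho)/(1+\rho)}$.

Given the values on the pools, the factors for $i$ and $i'$ are independent. By Proposition 5, the product of the summands for $(i,J)$ and $(i',J')$ has mean at most $M^{-2}M^{\ell/(d(1+\rho))}$. The total contribution of these pairs is at most

$$\mu^2(1+\xi^{1/d})^d,\qquad\xi=M^{1/(1+\rho)}/\nu^d.$$

Since $(1+\alpha+\rho d)/(1+\rho)\le\alpha+d$, (7) gives $\xi\le n^{(1-\varepsilon)\alpha-\varepsilon d+o(1)}\le n^{\beta+o(1)}$.

*Step 5: conclusion.* Steps 3 and 4 give

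$$\mathbb EZ^2/\mu^2\le n^{\beta+o(1)}+\bigl(1+n^{\beta/d+o(1)}\bigr)^d.$$

If $\alpha=0$, then $\beta=-\varepsilon$, and $Z/\mu\to1$ in probability. By (8), $Y\to\infty$ in probability. If $\alpha>0$, then $\Pr(Y\ge1)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge n^{-\beta-o(1)}$. In both cases (∗) holds. □

We can now complete the main result.

**Theorem 2.** Let $\delta$ have exponent $\alpha$.

(a) If $K$ is fixed, then $m_{\rm rec}=(c_K(\alpha)+o(1))\ln n$.

(b) If $K\to\infty$ and $K\le n$, then $m_{\rm rec}=(1+o(1))\,2^K\max\{\gamma(\alpha)\ln n,\ (1+\alpha)\ln n+K\ln2\}$.

(Proof) The upper bounds are Theorem 1. The lower bound in (a) is Proposition 6, applied with a value of $d$ that maximizes $c_{K,d}(\alpha)$.

In (b), Proposition 4 covers those $n$ for which the second term attains the maximum. For the other $n$ we have $K\le\gamma\log_2n$, so Proposition 6 applies with any fixed $d$. As $\psi_d\le2$, we have $E_d\le p\psi_d/(1-2p)$. By (1),

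$$\frac1{c_{K,d}(\alpha)}\le\frac p{1-2p}\sup_{0<\rho\le1}\frac{1-2^{-\rho d}+\rho}{1+\alpha+\rho d}\le\frac p{1-2p}\Bigl(\frac1\gamma+\frac1d\Bigr).$$

Since $p\to0$, and $d$ and $\varepsilon$ are arbitrary, we obtain $m_{\rm rec}\ge(1-o(1))2^K\gamma\ln n$. □

## 4 Uniqueness of the Consistent Network

The theorem of [2] excludes every competing network, including those with more input nodes than the true one. This section determines the cost of that conclusion. The lower bounds use the following form of the second moment method.

**Proposition 7.** Take $t$ disjoint pools of $\nu\ge1$ nodes, and attach an event of probability $e^{-mL}$ to each transversal. Suppose that the events of two transversals with $j$ common nodes occur together with probability at most $e^{-(2-j/t)mL}$. Put $\mu=\nu^te^{-mL}$. Then some event occurs with probability at least $(1+\mu^{-1/t})^{-t}$. For $\delta\le1/2$, this exceeds $\delta$ whenever $\mu\ge b_t\delta$, where $b_t$ depends only on $t$.

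(Proof) The number $Y$ of events that occur has mean $\mu$, and

$$\mathbb EY^2\le\mu^2\sum_j\binom tj\nu^{-j}e^{jmL/t}=\mu^2(1+\mu^{-1/t})^t.$$

This proves the first claim. If $\mu\ge b_t\delta$, the bound is at least $\delta(\delta^{1/t}+b_t^{-1/t})^{-t}$. It suffices to take $b_t^{-1/t}<1-2^{-1/t}$. □

For the upper bounds, note that two distinct functions $f,g$ with at most $K$ input nodes each differ on a random pattern with probability at least $p$. This is clear if they have the same input nodes. Otherwise, say $v$ is an input node of $f$ but not of $g$. Then they differ on half of the patterns in the two marked cells of $v$.

### 4.1 A Given Network

**Theorem 3.** (a) Fix $K\ge2$. For all $n\ge K$ and $0<\delta\le1/2$,

$$m_{\rm uni}=\frac{K\ln n+\ln(1/\delta)}{-\ln(1-2^{-K})}+O(1),$$

where the constant depends only on $K$.

(b) If $K\to\infty$, $K\le n$ and $\delta$ has exponent $\alpha$, then $m_{\rm uni}=(1+o(1))2^KH$, where $H=\ln\bigl(2^K\binom nK\bigr)$.

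(Proof of (a)) Suppose $x=n^K(1-p)^m\le1$. We bound the expected number of pairs $(f,g)$ such that $f$ occurs in the network, $g\ne f$, and $g$ agrees with $f$ on all examples. There are three cases.

- The function $f$ is constant. There are at most two such $f$, and $O(n^K)$ functions $g$. The contribution is $O(x)$.
- The function $f$ is not constant, and $g$ has at most $K-1$ input nodes that are not input nodes of $f$. There are $O(n\cdot n^{K-1})$ such pairs. The contribution is $O(x)$.
- The function $f$ is not constant, and $g$ has $K$ input nodes, none shared with $f$. Their values are independent, with means in $[p,1-p]$. They differ with probability at least $2p(1-p)\ge3p/2$. Since $1-3p/2\le(1-p)^{3/2}$, the contribution is $O(n^{K+1}(1-p)^{3m/2})=O(n^{1-K/2}x^{3/2})=O(x)$.

Uniqueness thus fails with probability $O(x)$, which gives the upper bound.

For the lower bound, take a network in which some function is 0, and take $K$ pools of size $\nu=\lfloor n/K\rfloor$. Uniqueness fails if the AND of some transversal vanishes on all examples. Proposition 5, with $d=K$ and $h=1-\mathrm{AND}$, verifies the hypothesis of Proposition 7 with $t=K$. So uniqueness fails with probability greater than $\delta$ whenever $\nu^Ke^{-mL}\ge b_K\delta$. Since $\nu\ge n/(2K)$, the lower bound follows. □

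(Proof of (b)) We have $K\ln(2n/K)\le H\le K\ln(2n)$. Considering $K\le\sqrt n$ and $K>\sqrt n$ separately gives $\ln K\cdot\ln n=o(H)$. Fix $0<\varepsilon<1$.

First let $\lambda=mp\ge(1+\varepsilon)H$. Fix a function $f$ with set of input nodes $R$, and a set $S$ of $K$ nodes. We claim that some function $g\ne f$ of $S$ is consistent with probability at most $5\cdot2^Ke^{-\lambda}$.

If $R\subseteq S$, some assignment to $S$ must be unobserved, and the claim follows. Otherwise put $D=R\setminus S$, $J=S\setminus R$ and $Q=2^{|J|}\ge2^{|D|}$. The block of $D$ has probability $pQ$. On this block $f$ has mean in $[1/Q,1-1/Q]$, while $g$ is the indicator of a set $T\subseteq\{0,1\}^J$ and is independent of $f$. Let $t=\min\{|T|,Q-|T|\}$. A random pattern lies in the block and distinguishes $f$ from $g$ with probability at least $p\max\{t,1\}$. Summing over $T$ gives, for large $n$,

$$2e^{-\lambda}+2\sum_{t\ge1}(Qe^{-\lambda})^t\le5\cdot2^Ke^{-\lambda}.$$

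This proves the claim. Summing over all nodes and all $S$ bounds the failure probability by $5ne^{-\varepsilon H}$, which is below $\delta$ for large $n$.

Now let $m=\lfloor(1-\varepsilon)2^KH\rfloor$, so that $e^{-mL}\ge e^{-(1-\varepsilon/2)H}$ for large $n$. We show that, with probability tending to 1, some conjunction of $K$ literals on distinct nodes vanishes on all examples. Uniqueness then fails for any network containing the function 0.

If $K\le\ln n$, use the pools of part (a). In Proposition 7 we have $\mu^{1/K}\ge n^{\varepsilon/2-o(1)}$, so $(1+\mu^{-1/K})^{-K}\to1$.

If $K>\ln n$, let $j=\lceil3\log_2K\rceil$. There are $e^H$ conjunctions, and each shares $K-j$ or more literals with at most $(2nK)^j=e^{o(H)}$ of them. A greedy choice gives $e^{(1-o(1))H}$ conjunctions, any two of which share fewer than $K-j$ literals. The expected number of chosen conjunctions that vanish on all examples tends to infinity. Two of them are simultaneously true with probability at most $p/K^3$. Both therefore vanish on all examples with probability at most

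$$(1-2p+p/K^3)^m\le(1-p)^{2m}e^{4H/K^3}=(1+o(1))(1-p)^{2m},$$

because $H=O(K^2)$. Chebyshev's inequality completes the proof. □

### 4.2 All Networks at Once

**Theorem 4.** Fix $K\ge3$. For all $n\ge K+1$ and $0<\delta\le1/2$,

$$m_{\rm sep}=\frac{(K+1)\ln n+\ln(1/\delta)}{-\ln(1-2^{-K})}+O(1),$$

where the constant depends only on $K$. The upper bound also holds for $K=1,2$.

(Proof) Suppose $x=n^{K+1}(1-p)^m\le1$. Consider distinct functions $f,g$ with sets of input nodes $R,S$. The pairs with $|R\cup S|\le K+1$ contribute $O(x)$ to the failure probability.

Let $|R\cup S|=K+j$ with $2\le j\le K$, and put $d=K-|R\cap S|\ge j$. Each assignment to $R\cap S$ has probability $2^dp$. Given such an assignment, $f$ and $g$ are independent, and each is constant or has mean in $[2^{-d},1-2^{-d}]$. Each of them is nonconstant for some assignment, since $R\setminus S$ and $S\setminus R$ are nonempty.

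If both are nonconstant for the same assignment, they differ with probability at least $2p(1-2^{-d})$. Otherwise two different assignments contribute at least $p$ each. In both cases they differ with probability at least $bp$, where

$$b=2(1-2^{-j})\ge\frac{2j}{j+1}\ge\frac{K+j}{K+1}.$$

These pairs contribute $O(n^{K+j}(1-p)^{bm})=O(x^b)=O(x)$. This proves the upper bound.

For the lower bound, take $K+1$ pools of size $\lfloor n/(K+1)\rfloor$. To a transversal $(z_1,\dots,z_{K+1})$ attach the event that the conjunctions $z_1\cdots z_{K-1}z_K$ and $z_1\cdots z_{K-1}z_{K+1}$ agree on all examples. They differ exactly when the uniform vector $(z_1,\dots,z_{K-1},z_K\oplus z_{K+1})$ is all ones. The event thus has probability $e^{-mL}$.

Suppose that two transversals have $j$ common nodes. Their vectors share some number $\ell$ of coordinates and are otherwise independent. By (6), both events occur with probability $e^{-2mL}\chi(\ell)^m$, where

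$$\chi(\ell)=1+\frac{2^\ell-1}{(2^K-1)^2}.$$

The function $\ln\chi$ is convex, with $\ln\chi(0)=0$, $\ln\chi(K)=L$ and $\ln\chi(K-1)\le p/2\le L/2$.

If the last two nodes are both common, then $\ell=j-1$ and $\ln\chi(\ell)\le(j-1)L/K\le jL/(K+1)$. Otherwise $\ell\le\min\{j,K-1\}$, and $\ln\chi(\ell)\le\ell L/(2K-2)\le jL/(K+1)$ because $K\ge3$. Proposition 7 with $t=K+1$ now gives the lower bound. □

## 5 Values of the Constant Factor

Table 1 lists the coefficient of $\ln n$ for fixed $K$ and a constant error probability $\delta\le1/2$. The entries are rounded evaluations of the formulas, not simulation results.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|
| Upper bound from [2], $2K4^K$ | 64 | 384 | 2048 | 10240 |
| Upper bound from [5], $4K2^K$ | 32 | 96 | 256 | 640 |
| SEPARATION, $(K+1)/L$ | ≤ 10.43 | 30.0 | 77.5 | 189 |
| UNIQUENESS, $K/L$ | 6.95 | 22.5 | 62.0 | 157 |
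| RECOVERY, $c_K(0)$ | 6.95 | 16.1 | 37.6 | 82.6 |

Table 1: Coefficients of $\ln n$. The last three rows are optimal, except that the entry marked ≤ is proved only as an upper bound.

The experiments in [2] measured UNIQUENESS for randomly generated networks. The lower bound of Theorem 3(a) holds for every network containing the function 0, and for fixed $K$ such a random network contains it with probability tending to 1. The limiting coefficient of $\log_2n$ in that setting is therefore $K\ln2/L$. This is about $0.69\,K2^K$ for large $K$, which accounts for the growth observed there.

## 6 Discussions

We have determined the leading term of the number of uniformly random examples needed to recover a Boolean network, for fixed $K$ and for $K\to\infty$, and for every fixed error exponent. One algorithm attains it in all cases, without knowing $K$ or $\alpha$.

Waiting until the consistent network is unique can be much more expensive. For a constant error probability and $K\to\infty$ with $K=o(\log n)$, Theorems 2 and 3 give $m_{\rm uni}/m_{\rm rec}\sim K/\gamma(0)$. The additional examples serve only to refute functions with more input nodes than the true ones.

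All results assume independent, uniform and noise-free examples. They do not cover consecutive states of a trajectory; see Perkins and Hallett [15] for bounds with correlated samples. The exact constant for SEPARATION has been proved only for fixed $K\ge3$. Finally, the algorithm is an exhaustive search. Algorithms with a smaller exponent of $n$ are known for uniform examples [14,16], and we do not know whether such running times can be reached with $(1+o(1))m_0$ examples.
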